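# The Centroid Body Determines the Independent Components

Claude

*Autonomous unpublished manuscript*

## Abstract

In independent component analysis (ICA) one observes $X=AS$, where $S\in\mathbb R^n$ has independent coordinates, and looks for $A$. When $X$ is heavy-tailed, the centroid body of $X$ can take the place of the covariance matrix, and it is known to determine $A$ up to a rotation and the scaling of the columns. We ask whether it determines the rotation as well. The answer depends on the dimension. For $n\ge4$, the centroid body of a model with symmetric integrable components determines the entire distribution of $X$. For $n=3$ it does not even determine $A$. The same holds for the $L_p$-centroid body whenever $p\ge 1$ is not an even integer. Our proof uses the reflection group of the body, together with a complex-analytic argument for two exceptional configurations in dimension four.

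## 1 Introduction

An ICA model is a random vector $X=AS$ in $\mathbb R^n$, where $A$ is invertible and the coordinates of $S$ are independent and nonconstant. If at most one of them is Gaussian, the distribution of $X$ determines the columns of $A$ up to order and scale [4, 6]. Most methods for finding the columns have two stages. The covariance matrix is used to make the columns orthogonal, and some other statistic is used to find the remaining rotation.

Anderson, Goyal, Nandi and Rademacher [1, 2] carried out this plan for data with no second moment. In the first stage they use the *centroid body* $\Gamma X$, the convex body with support function $v\mapsto\mathbb E|\langle v,X\rangle|$. In the second stage they set the body aside, return to the samples, and reweight them by a Gaussian.

The covariance matrix has to be set aside after the first stage, since it says nothing about the rotation. The centroid body is a much richer object, which suggests a question: *does the centroid body alone determine an ICA model?*

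The body certainly loses information. It does not change when $X$ is multiplied by an independent positive variable of mean one, and every integrable spherically symmetric distribution has a ball as its centroid body. The issue is whether independence makes up for this loss.

### 1.1 Our results

For $p\ge1$, let $\Gamma_pX$ be the convex body with support function $(\mathbb E|\langle v,X\rangle|^p)^{1/p}$, so that $\Gamma_1X=\Gamma X$. As in [1], a model is *symmetric* if each $S_i$ has the same distribution as $-S_i$.

**Theorem 1.** *Let $n\ge4$, and let $p\ge1$ not be an even integer. Let $X=AS$ and $Y=BT$ be symmetric ICA models in $\mathbb R^n$ with finite $p$th moments. If $\Gamma_pX=\Gamma_pY$, then $X$ and $Y$ have the same distribution. In particular, if at most one $S_i$ is Gaussian, then $A$ and $B$ have the same columns up to order and scale.*

No density, additional moment or genericity is assumed. Equivalently, a linear isometry between two $n$-dimensional subspaces of $L_p$, each spanned by $n\ge4$ independent symmetric variables, preserves joint distributions. The restrictions on $n$ and on even $p$ are both necessary.

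**Theorem 2.** *(a) Suppose that $n\in\{2,3\}$ and $p\ge1$, or that $n\ge2$ and $p$ is an even integer. Then there are symmetric ICA models $AS$ and $BT$ with no Gaussian components and the same $L_p$-centroid body, whose columns do not agree up to order and scale.*

*(b) If $n=3$, $p\ge1$ is not an even integer, and no two $S_i$ have the same distribution up to scale, then the conclusion of Theorem 1 holds.*

Section 8 gives a version of Theorem 1 for components that are not symmetric and bodies that agree only approximately. Our results concern identifiability, and we do not claim an efficient algorithm.

*Idea of the proof.* Changing the sign of one component gives a reflection that preserves the body. Two models with the same body therefore give two frames of mirrors. We show that a mirror whose normal misses some component must be a symmetry of the distribution itself, and the Darmois–Skitovich theorem leaves very few of those. This settles $n\ge5$.

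*Dimension four.* Two configurations survive this argument. The frames may differ by rotations through $\pi/4$ in two orthogonal planes, or a mirror may have normal $(1,1,1,1)/2$. A single rotation through $\pi/4$ is exactly what produces the counterexample for $n=3$, so these configurations need a different argument. In both we obtain
$$\mathbb E|S_1+S_2|^s|S_1-S_2|^t=\alpha(s)\alpha(t)\beta(s+t),$$
together with a functional equation for $\beta$ under $q\mapsto p-q$. If all moments are finite, we continue $\beta$ to an entire function without zeros and show that it is an exponential. If some moment is infinite, we compute the growth of $\alpha$ on vertical lines. It would make $S_1+S_2$ less smooth than $S_1$, which is impossible.

*Previous work on absolute moments.* The closest result we know is due to Braverman [3]. For three i.i.d. variables and $p$ not even, if the $L_p$ norm of their linear combinations is a multiple of the Euclidean norm, then they are Gaussian. He proved an analogue for $\ell_q$ norms and stable laws, and both statements fail for two variables. Letac [9] characterized the Gaussian by a uniformly distributed direction in dimension at least three. These theorems concern particular bodies or laws, whereas Theorem 1 compares two arbitrary models in unknown bases.

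Hardin [5] showed that $\mathbb E|1+\langle v,X\rangle|^p$ determines the law of $X$. Molchanov, Schmutz and Stucki [12] studied vectors with equal centroid bodies, and for symmetric $X$ and $p=1$ they replaced the constant by a random sign. Our models need not have such a coordinate. In the ICA literature, Mesters and Zwiernik [10, Theorem 5.10] identify $A$ from the sign symmetries of one moment tensor. Their genericity condition fails when two components are identically distributed.

Several of our tools have precedents. Lemma 3 adapts Kotlarski's argument [8], using mixed moments as in [11, Lemma 3.4]. The normalization in Section 4 is the orthogonalization of [1]. Reflection groups of norms are studied in [14]. Zero-free entire functions of finite order enter as they do in the classical proof of Cramér's theorem.

*Organization.* Section 2 collects known results. Sections 3 and 4 reduce Theorem 1 to the two exceptional configurations, and Sections 5–7 analyze them. Section 8 treats symmetrization. Section 9 completes the proofs.

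## 2 Preliminaries

Except in the proof of Theorem 2(a), $p\ge1$ is not an even integer. A *source* is a symmetric real random variable $\xi$ with $0<\mathbb E|\xi|^p<\infty$. The *tail index* of a random variable $\xi$ is $\sup\{q:\mathbb E|\xi|^q<\infty\}$. We put $0^s=0$ when $\operatorname{Re}s>0$. The letters $c,C$ denote positive constants that may depend on the distributions.

Write $X\sim Y$ if $\mathbb E|\langle v,X\rangle|^p=\mathbb E|\langle v,Y\rangle|^p<\infty$ for all $v$. This relation is preserved by linear maps. A *test function of degree $q>0$* is an even Borel function $f$ that is bounded on the unit sphere and satisfies $f(\lambda x)=\lambda^qf(x)$ for $\lambda\ge0$.

### 2.1 Results from geometry and probability

A finite even measure $\mu$ on the sphere is determined by the integrals $\int|\langle v,x\rangle|^p\,d\mu(x)$ [13]. Apply this to the even part of the law of $X/\|X\|$, weighted by $\|X\|^p$. We get
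$$X\sim Y\quad\Longrightarrow\quad\mathbb Ef(X)=\mathbb Ef(Y)\ \text{ for all test functions } f \text{ of degree }p.\tag{1}$$

The *Darmois–Skitovich theorem* [6] states that if $\xi_1,\dots,\xi_n$ are independent, and $\sum a_i\xi_i$ is independent of $\sum b_i\xi_i$, then $\xi_i$ is Gaussian whenever $a_ib_i\ne0$. *Cramér's theorem* states that if a sum of two independent variables is Gaussian, then so is each summand.

We also use the classification of reflection groups of $\mathbb R^3$. The closure of an irreducible group generated by orthogonal reflections is either $O(3)$ or the full symmetry group of the tetrahedron, cube or icosahedron. All of these contain $-I$ except the tetrahedral group, in which unit normals of distinct mirrors have inner product $0$ or $\pm1/2$.

### 2.2 Results from analysis

A measure on $(0,\infty)^k$ is determined by its Mellin transform on any open set of real exponents where the transform converges. We call this *Mellin uniqueness*. The next two results are classical; see [7, 15].

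*Landau's theorem.* If $\xi$ has tail index $b\in(0,\infty)$, then $\mathbb E|\xi|^q$ has no holomorphic continuation to a neighborhood of $q=b$.

*Wiener–Ikehara theorem.* Let $N$ be nondecreasing on $[0,\infty)$. Suppose that $\int_0^\infty e^{-zt}dN(t)$ converges for $\operatorname{Re}z>1$ and, after subtracting $\rho/(z-1)$, extends continuously to $\operatorname{Re}z\ge1$. Then $e^{-t}N(t)\to\rho$.

Put $\langle\tau\rangle=(1+|\tau|^2)^{1/2}$. For real $r$, the Sobolev norm is given by $\|w\|_{H^r}^2=\int|\hat w(\tau)|^2\langle\tau\rangle^{2r}d\tau$. It is translation invariant and log-convex in $r$, and multiplication by a fixed $C_c^\infty$ function is bounded on $H^r$. For distributions supported in a fixed compact set, changing variables by a fixed diffeomorphism and integrating out a variable are also bounded from $H^r$ to $H^r$.

## 3 Independent blocks

We begin with two vectors that split into independent blocks in the same way.

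**Lemma 3.** *Let $k\ge2$ and $(V_1,\dots,V_k)\sim(W_1,\dots,W_k)$. Suppose that on each side the blocks are independent symmetric random vectors, none almost surely zero, and that $V_j$ and $W_j$ have equal dimension. Put $\beta_j(q)=\mathbb E\|V_j\|^q/\mathbb E\|W_j\|^q$.*

1. *We have $\prod_j\beta_j(q_j)=1$ whenever $q_j>0$ and $\sum q_j=p$. Also $\mathbb Ef(V_j)=\beta_j(q)\,\mathbb Ef(W_j)$ for every test function $f$ of degree $q\in(0,p)$.*
2. *If $k\ge3$, or if $k=2$ and some $\log\beta_j$ is affine on $(0,p)$, then $V_j\overset d=W_j$ for all $j$.*

*Proof.* For part 1, apply (1) to $\prod_j\|x_j\|^{q_j}$. Then apply it again with one factor replaced by $f(x_j)$.

For part 2, let $h_j=\log\beta_j$. If $k\ge3$, differentiating $\sum h_j(q_j)=0$ gives $h_i'(x)=h_j'(y)$ whenever $i\ne j$ and $x+y<p$. So the $h_j$ are affine with a common slope $\lambda$. The same is true under the hypothesis for $k=2$.

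Since $V_j\sim W_j$, we have $h_j(p)=0$, and so $h_j(q)=\lambda(q-p)$. Summing gives $\lambda p(1-k)=0$. Hence every $\beta_j$ equals $1$.

Now use part 1 with $f(x)=\|x\|^q\mathbf 1_E(x)$, where $E$ is any symmetric Borel cone. By Mellin uniqueness and symmetry, the laws of $V_j$ and $W_j$ agree away from the origin. They therefore agree everywhere. ∎

## 4 The mirrors of the centroid body

Let $X=AS$ and $Y=BT$ be symmetric ICA models with the same body $K=\Gamma_pX=\Gamma_pY$. Apply a linear map so that the uniform distribution on $K$ has identity covariance. Every linear map preserving $K$ is then orthogonal.

Changing the sign of $S_i$ induces such a map, so the columns of $A$ are orthogonal. The same applies to $B$. After rescaling the sources and rotating, we may assume that
$$A=I,\qquad B\text{ is an orthogonal matrix}.$$

Let $\mathcal G$ be the set of indices of the Gaussian $S_i$. These have equal variances, because the map exchanging two standardized Gaussian sources preserves $K$ and so is orthogonal. Consequently $K$ is invariant under all orthogonal maps of $\mathbb R^{\mathcal G}$.

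Call a unit vector $r$ a *root* if the reflection $\sigma_r=I-2rr^T$ preserves $K$, that is, if $\sigma_rS\sim S$. The vectors $e_i$ and the columns of $B$ are roots. Linear symmetries of $K$ carry roots to roots. The next two lemmas also apply to $T$, in the basis $B$.

**Lemma 4.** *Let $r$ be a root with support $J\ne\{1,\dots,n\}$. Then one of the following holds:*

- *$|J|=1$;*
- *$J=\{i,j\}$, $|r_i|=|r_j|$ and $S_i\overset d=S_j$;*
- *$J\subseteq\mathcal G$.*

*Proof.* The reflection acts on the block $J$ and fixes the complementary block. Lemma 3 with $k=2$ gives $\sigma_rS\overset d=S$, so $\sigma_rS$ has independent coordinates. By the Darmois–Skitovich theorem, $S_i$ is Gaussian if the column $e_i-2r_ir$ has at least two nonzero entries. This holds for every $i\in J$, unless $|J|=1$, or $J=\{i,j\}$ and $r_i^2=r_j^2=1/2$. In the last case $\sigma_r$ exchanges $S_i$ and $S_j$ up to sign. ∎

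**Lemma 5.** *Let $n\ge4$, and suppose that some $S_i$ is not Gaussian. If a root $r$ has full support, then $n=4$ and $|r_i|=1/2$ for all $i$.*

*Proof.* Suppose first that two sources are Gaussian. Rotating $r$ in their plane gives a root with exactly one zero coordinate, and Lemma 4 then makes all the sources Gaussian. So $|\mathcal G|\le1$, and every root without full support is $\pm e_i$ or $(\pm e_i\pm e_j)/\sqrt2$.

Let $r^{ij}$ be $r$ with coordinates $i$ and $j$ set to zero. We claim that if $|r_i|\ne1/2$, then $r^{ij}$ is a multiple of a root for every $j\ne i$. The reflections in $e_i,e_j,r$ act on the three-dimensional span $L$ of these vectors and fix $L^\perp$. The action on $L$ is irreducible, because $r$ is orthogonal to neither $e_i$ nor $e_j$. The closed group they generate is not tetrahedral, since $|r_i|\notin\{0,1/2,1\}$. It therefore contains $-I_L$. The product of $-I_L$ with $\sigma_{e_i}\sigma_{e_j}$ is the reflection in $r^{ij}$, which proves the claim.

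Suppose now that $|r_1|\ne1/2$. The vector $r^{12}$ has $n-2$ nonzero coordinates, so $n=4$. From $r^{12}$ and $r^{13}$ we get $|r_2|=|r_3|=|r_4|$. This common value is not $1/2$, so $r^{23}$ gives $|r_1|=|r_4|$. Then all four coordinates have absolute value $1/2$, a contradiction. The same argument applies to every coordinate. ∎

**Lemma 6.** *Let $n\ge4$. Either $X\overset d=Y$, or $n=4$ and, after reordering and rescaling the sources and possibly exchanging the models, one of the following holds.*

**(P)** *We have $S_1\overset d=S_2$, $S_3\overset d=S_4$, $T_1\overset d=T_2$ and $T_3\overset d=T_4$. One invertible linear map takes $X$ and $Y$ to the two sides of*
$$(S_1+S_2,\ S_1-S_2,\ S_3+S_4,\ S_3-S_4)\sim(T_1,T_2,T_3,T_4).$$

**(H)** *The $S_i$ are identically distributed and not Gaussian, and*
$$(S_1+S_2,\ S_1-S_2,\ S_3+S_4,\ S_3-S_4)\sim(S_1+S_2,\ S_3-S_4,\ S_3+S_4,\ S_1-S_2).$$

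*Proof.* If all $S_i$ are Gaussian, then every unit vector is a root. Lemma 4 in the basis $B$ shows that all $T_j$ are Gaussian. Equivalent centered Gaussian vectors have the same covariance, so $X\overset d=Y$. Assume from now on that some $S_i$ is not Gaussian.

Suppose that a column of $B$ has full support. By Lemma 5 and sign changes, $n=4$ and all the vectors $(\pm1,\pm1,\pm1,\pm1)/2$ are roots. The reflection in $(1,-1,-1,1)/2$ gives the equivalence in (H). Its product with the reflection in $(1,-1,1,-1)/2$ is the coordinate permutation $(12)(34)$. The permutation $(13)(24)$ is obtained in the same way. By Lemma 3 with $k=4$, the $S_i$ are identically distributed. This is (H).

Otherwise Lemma 4 applies to every column of $B$. Each column is either supported in $\mathcal G$, or is $\pm e_i$ or $(\pm e_i\pm e_j)/\sqrt2$ with indices outside $\mathcal G$. Since $B$ is orthogonal, columns of the last kind come in pairs with equal support, which no other column meets. Thus $\mathbb R^n$ splits into lines, planes and, if $\mathcal G\neq\emptyset$, the space $\mathbb R^{\mathcal G}$. Each piece is spanned both by coordinate vectors and by columns of $B$, and there are at least two pieces.

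If there are at least three pieces, Lemma 3 gives $X\overset d=Y$. Suppose there are two, one of them $\mathbb R^{\mathcal G}$. Then $|\mathcal G|\ge2$, and every unit vector of $\mathbb R^{\mathcal G}$ is a root. By Lemma 4 in the basis $B$, the corresponding block of $Y$ is Gaussian. It therefore has the same law as that block of $X$, and Lemma 3 applies again. The only remaining possibility is two planes, which is (P). ∎

## 5 The sum and difference of two copies

For a source $\xi$ with tail index $b$, let $\xi'$ be an independent copy, and write
$$U=\xi+\xi',\qquad D=\xi-\xi',$$
$$m(s)=\mathbb E|\xi|^s,\qquad u(s)=\mathbb E|U|^s,\qquad G(s,t)=\mathbb E|U|^s|D|^t.$$
The law of $(U,D)$ is invariant under sign changes and under exchange of the coordinates. Let $\Sigma=\{0<\operatorname{Re}s<b\}$. Then $m$ and $u$ are holomorphic on $\Sigma$, and $G$ is holomorphic where $s,t,s+t\in\Sigma$.

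**Definition 7.** The source $\xi$ is *separable with factors $(\alpha,\beta)$* if $\alpha$ and $\beta$ are positive real-analytic functions on $(0,p)$ and
$$G(s,t)=\alpha(s)\alpha(t)\beta(s+t),\qquad u(s)=\alpha(s)\beta(s)\qquad(s,t>0,\ s+t<p).\tag{2}$$

For a separable source $G>0$, so $|\xi|$ is not almost surely constant.

**Lemma 8.** *In case (P), $S_1$ is separable with factors $(\mathbb E|T_1|^s,\beta_1)$, and $T_1$ is separable with factors $(\mathbb E|2S_1|^s,1/\beta_1)$. The same holds for $S_3,T_3$ with a function $\beta_2$, and $\beta_1(q)\beta_2(p-q)=1$.*

*Proof.* Apply part 1 of Lemma 3 to the two planes. Use the test functions $|x|^s|y|^t$, $|x|^s$, $|x+y|^s|x-y|^t$ and $|x+y|^s$. ∎

**Lemma 9.** *In case (H), $S_1$ is separable with factors $(\alpha,\beta)$ such that $\beta(q)\beta(p-q)$ is constant and $\log\beta$ is not affine.*

*Proof.* Put $G(s,0)=G(0,s)=u(s)$ and $G(0,0)=1$. By (1),
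$$G(s,t)\,G(s',t')=G(s,t')\,G(s',t)\tag{3}$$
for nonnegative exponents with $s+t+s'+t'=p$. In particular,
$$G(s,t)=u(s)u(t)\quad\text{when }s+t=p.\tag{4}$$
So $UD$ is not almost surely zero, and $g=\log G$ is real-analytic on the triangle in (2).

Take logarithms in (3) and apply
$$(\partial_{s'}-\partial_{t'})(\partial_{s'}-\partial_t)(\partial_{t'}-\partial_s).$$
Each factor is tangent to the constraint, and together they annihilate every term except $g(s',t')$. We obtain $(\partial_1-\partial_2)\partial_1\partial_2g=0$. Thus $\partial_1\partial_2g$ depends only on the sum of the arguments. Integrating and using the symmetry of $g$ gives the first equation of (2).

Substitute that equation into (3). It shows that $\beta(q)\beta(p-q)$ takes the same value at $q=s+t$ and at $q=s+t'$. These can be any two points of $(0,p)$, so the product is constant. Now (3) with $t=0$ shows that $u/(\alpha\beta)$ is a constant $c$. Replacing $(\alpha,\beta)$ by $(\alpha/c,c^2\beta)$ gives (2).

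Suppose that $\log\beta$ is affine. Then $G(s,t)/(u(s)u(t))$ is constant, and it equals $1$ by (4) and continuity. By Mellin uniqueness, the law of $(|U|,|D|)$ agrees on $(0,\infty)^2$ with the product of its marginals. Having the same marginals, the two laws also agree on the axes. By sign symmetry, $U$ and $D$ are independent. The Darmois–Skitovich theorem then makes $S_1$ Gaussian, contrary to (H). ∎

**Lemma 10.** *For a separable source, $\alpha$ extends meromorphically and $\beta$ extends holomorphically to $\Sigma$. Both are finite and positive on $(0,b)$, and (2) holds for $s,t,s+t\in\Sigma$.*

*Proof.* Fix $x\in(0,p/2)$. For $s$ near $x$, (2) gives
$$\alpha(s)=\alpha\Big(\frac{s+x}2\Big)^2\,\frac{G(s,x)}{\alpha(x)\,G\big(\frac{s+x}2,\frac{s+x}2\big)}.$$
The last fraction is meromorphic for $0<\operatorname{Re}s<b-x$, and is finite and positive for real $s$. The map $s\mapsto(s+x)/2$ contracts this strip toward $x$, so iteration extends $\alpha$ to the strip. Let $x\to0$, and define $\beta(q)=G(q/2,q/2)/\alpha(q/2)^2$.

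The identities (2) persist by analytic continuation. Finally, $\beta$ has no pole at any $q\in\Sigma$, since we can choose $s$ with $\alpha(s)$ and $\alpha(q-s)$ finite and nonzero. ∎

## 6 Separable sources with all moments

**Lemma 11.** *Let $\xi$ be separable with $b=\infty$.*

1. *As $x\to+\infty$, $\log\alpha(x)=O(x\log x)$, while $\log u(x)$ and $\log\beta(x)$ are $O(x^2)$.*
2. *The function $\beta$ has no zeros in $\operatorname{Re}q>0$.*
3. *For $\operatorname{Re}q\ge p/2$ we have $\big|\log|\beta(q)|\big|\le C(1+|q|)^8$.*

*Proof.* *Part 1.* For $x\ge1$ we have $c^x\le m(x)\le u(x)\le2^xm(x)$. Choose $0<a<a'$ such that the events $|\xi'|\le a$ and $|\xi|\ge a'$ have positive probability. On their intersection, $|U|$ and $|D|$ are at least $(1-a/a')|\xi|$. Also $\mathbb E[|\xi|^{2x};|\xi|\ge a']\ge\Pr(|\xi|\ge a')\,m(2x)$. Together with the Cauchy–Schwarz inequality, this gives
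$$1\le\frac{u(2x)}{G(x,x)}=\frac{\alpha(2x)}{\alpha(x)^2}\le C^x\qquad(x\ge1).$$
Iterating, we get $\log\alpha(x)=O(x\log x)$.

For even $j\ge2$ put $R(j)=G(j,2)/u(j+2)=\alpha(j)\alpha(2)/\alpha(j+2)$. By Hölder's inequality,
$$R(j)R(j+2)=R(2)\,\frac{G(j,4)}{u(j+4)}\le R(2).$$
Moreover $R(2)<1$, because $u(4)-G(2,2)=8m(2)^2$. So at least one of any two consecutive even integers $j$ satisfies $R(j)\le1-c$. For such $j$,
$$c\,m(j+2)\le u(j+2)-G(j,2)=4\,\mathbb E[U^j\xi\xi']\le2^{j+2}m(2)m(j).$$
The last step uses the binomial theorem and the log-convexity of $m$. The ratio $m(j+2)/m(j)$ is nondecreasing, so it is at most $C2^j$ for all even $j$. Hence $\log m(x)=O(x^2)$, and part 1 follows.

*Part 2.* For $x=\operatorname{Re}s>0$,
$$|\alpha(s)|^2\beta(2x)=G(s,\bar s)\le G(x,x)=\alpha(x)^2\beta(2x).$$
So $\alpha$ has no poles, and $|\alpha(s)|\le\alpha(\operatorname{Re}s)$.

Suppose that $\beta(q)=0$. Then $u(q)=0$ and $G(q/2+i\tau,q/2-i\tau)=0$ for all real $\tau$. Define a finite complex measure $\omega$ on $[0,1]$ by
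$$\int f\,d\omega=\mathbb E\Big[(|U|+|D|)^q\,f\Big(\frac{|D|}{|U|+|D|}\Big)\Big].$$
In the coordinate $\log\frac{1-y}{y}$, the values of $G$ above are the Fourier transform of $(y(1-y))^{q/2}d\omega(y)$. So $\omega$ vanishes on $(0,1)$. Then $\omega(\{0\})=\omega(\{1\})=u(q)=0$, and hence $\omega=0$.

The numbers $|\xi|$ and $|\xi'|$ are $\frac12\big||U|\pm|D|\big|$ in some order. Therefore, for $0<\operatorname{Re}z<\operatorname{Re}q$,
$$2m(z)m(q-z)=\mathbb E\big[|\xi|^z|\xi'|^{q-z}+|\xi'|^z|\xi|^{q-z}\big]$$
is an integral against $\omega$ and vanishes. This is impossible, because $m$ is holomorphic and not identically zero.

*Part 3.* Let $f$ be $\alpha$ or $u$. For large $L$, let $\Omega_L$ be the disc with center $L$ and radius $L-p/4$. Since $|f(s)|\le f(\operatorname{Re}s)$, part 1 gives $\log|f|\le CL^2$ on $\Omega_L$. By subharmonicity, the average of $\log|f|$ over $\Omega_L$ is at least $\log f(L)\ge-CL^2$. Hence
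$$\int_{\Omega_L}\big|\log|f|\big|\le CL^4.$$
The same bound follows for $\log|\beta|=\log|u|-\log|\alpha|$, which is harmonic by part 2. If $\operatorname{Re}q\ge p/2$, the disc of radius $p/8$ about $q$ lies in $\Omega_L$ for $L=C(1+|q|)^2$. The mean value property on this small disc completes the proof. ∎

## 7 Separable sources with heavy tails

In this section we show that the sources in (P) and (H) have moments of all orders.

### 7.1 The first singularity

**Lemma 12.** *Let $\xi$ be separable with $b<\infty$. Then $b>p$, and $\alpha(s)\alpha(b-s)$ is constant. For each fixed $x\in(0,b)$,*
$$|\alpha(x+i\tau)|=|\tau|^{x-b/2+o(1)}\qquad(|\tau|\to\infty).$$

*Proof.* Let $M=\max(|\xi|,|\xi'|)$ and $\theta=\min(|\xi|,|\xi'|)/M$, with $\theta=0$ if $M=0$. Then $|U|$ and $|D|$ are $M(1\pm\theta)$ in some order. Where $UD\ne0$, put $Z=\log|U/D|$. Note that $2\theta\le|Z|\le3\theta$ when $\theta\le1/2$. Fix $a>0$ with $\Pr(a\le|\xi'|\le2a)>0$.

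*Step 1: continuation past $b$.* We have
$$\mathbb E[M^q\theta^\eta]<\infty\qquad(0<\eta\le\tfrac12,\ 0<q<b+\eta).\tag{5}$$
This is clear for $q<b$. For $q\ge b$, the expectation is at most $2m(q-\eta)m(\eta)$. Define
$$F(q)=\mathbb EM^q,\qquad Q(s,t)=\mathbb E\big[|U|^s|D|^t-M^{s+t}\big].$$
The last integrand is $O(M^{\operatorname{Re}(s+t)}\theta)$, locally uniformly in $s$ and $t$. By (5), $Q$ is holomorphic for $\operatorname{Re}s,\operatorname{Re}t>0$ and $\operatorname{Re}(s+t)<b+1/2$. For $s,q-s,q\in\Sigma$ we have
$$F(q)+Q(s,q-s)=\alpha(s)\alpha(q-s)\beta(q).\tag{6}$$
Put $\psi=\alpha'/\alpha$ and differentiate in $s$:
$$\partial_s\big[Q(s,q-s)\big]=\big(F(q)+Q(s,q-s)\big)\big(\psi(s)-\psi(q-s)\big).\tag{7}$$

The function $\psi$ is not constant. Otherwise $G(s,q-s)$ would not depend on $s$. But for real arguments its second derivative is $\mathbb E[|U|^s|D|^{q-s}Z^2]$, which is positive because $\xi$ is unbounded.

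We can therefore solve (7), with $s=1/2$, for $F(q)$. This continues $F$ meromorphically to $0<\operatorname{Re}q<b+1/2$. Equation (6) with $s=q/2$ does the same for $\beta$. Both (6) and (7) remain valid in this range whenever $s,q-s\in\Sigma$. By Landau's theorem, $b$ is a pole of $F$. In particular $\mathbb E|\xi|^b=\infty$, so $b>p$.

*Step 2: the poles on $\operatorname{Re}q=b$.* If $q_0$ is such a pole, (7) forces $\psi(s)=\psi(q_0-s)$ identically. For $q_0=b$, this says that $\alpha(s)\alpha(b-s)$ is constant. It also gives
$$\psi(s)-\psi(q-s)=-(b-q)\psi'(s)+O(|b-q|^2).$$
Since $\psi'\not\equiv0$, (7) shows that the pole at $b$ is simple. So $(b-q)F(q)\to\rho$ for some $\rho>0$. Letting $q\to b$ in (7) and integrating in $s$, we find
$$\psi(s)=\text{const}-Q(s,b-s)/\rho.\tag{8}$$
In particular, $\alpha$ has no zeros or poles in $\Sigma$.

For real $q\in(0,b+1/2)$ and real $\tau$, put
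$$J_q(\tau)=Q\big(\tfrac q2,\tfrac q2\big)-Q\big(\tfrac q2+i\tau,\tfrac q2-i\tau\big)=\mathbb E\big[|UD|^{q/2}(1-\cos\tau Z)\big].$$
A second pole $b+i\tau_0$ would make $\psi$ periodic with period $i\tau_0$. By (8), $J_b$ would then be bounded. Averaging over long intervals of $\tau$ and using Fatou's lemma would give $\mathbb E[|UD|^{b/2};Z\ne0]<\infty$. On the event $\{a\le|\xi'|\le2a,\ |\xi|\ge4a\}$ we have $Z\neq0$ and $|UD|\ge\frac34\xi^2$, so this contradicts $\mathbb E|\xi|^b=\infty$. Thus $b$ is the only pole on its vertical line.

*Step 3: the growth of $J_q$.* Apply the Wiener–Ikehara theorem to $N(t)=\mathbb E[M^{b+1};1<M\le e^t]$. Near the line $\operatorname{Re}z=1$, its transform differs from $F(b+1-z)$ by a holomorphic function. We get $\mathbb E[M^{b+1};y<M\le2y]=(\rho+o(1))y$. Hence
$$\Pr(y<|\xi|\le2y)\ge cy^{-b}\quad\text{for large }y.$$

Fix $q\in(b,b+1/2)$ and let $\tau\to+\infty$. On the event $\{a\le|\xi'|\le2a,\ 10a\tau<|\xi|\le20a\tau\}$ we have $0.1\le\tau|Z|\le0.6$. So $J_q(\tau)\ge c\tau^{q-b}$.

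In the other direction, $1-\cos\tau Z\le C(\tau\theta)^\eta$ for $\tau\ge1$ and $0<\eta\le1/2$. By (5), $J_q(\tau)=O(\tau^\eta)$ for every $\eta\in(q-b,1/2]$. Since $J_q$ is even,
$$J_q(\tau)=|\tau|^{q-b+o(1)}.$$

*Step 4: the growth of $\alpha$.* Take $q>b$ so close to $b$ that $L=F(q)+Q(q/2,q/2)$ is finite and negative. Compare (6) at $s=q/2+i\tau$ and at $s=q/2$:
$$|\alpha(q/2+i\tau)|^2=\alpha(q/2)^2\big(1+J_q(\tau)/|L|\big)=|\tau|^{q-b+o(1)}.\tag{9}$$
To pass to other vertical lines, use (8) and (5). Uniformly in $x\in(0,b)$ and $\tau$,
$$|\psi(x+i\tau)-\psi(b/2+i\tau)|\le\rho^{-1}\,\mathbb E\Big||U|^x|D|^{b-x}-|UD|^{b/2}\Big|\le C\,\mathbb E[M^b\theta]<\infty.$$
Also $|\alpha(b/2+i\tau)|$ is constant, because $\alpha(s)\alpha(b-s)$ is. Integrating $\psi$ horizontally gives
$$\log|\alpha(x+i\tau)|=(x-b/2)\operatorname{Re}\psi(b/2+i\tau)+O(1).$$
Taking $x=q/2$ and using (9), we see that $\operatorname{Re}\psi(b/2+i\tau)=(1+o(1))\log|\tau|$. The lemma follows. ∎

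### 7.2 A sum is as smooth as its summands

Decay of $G$ on vertical lines gives smoothness of the law of $\xi$. Convolution preserves that smoothness, which in turn gives decay of $u$.

**Lemma 13.** *Let $\xi$ be an unbounded source, and let $r>r'>-1/2$. If*
$$\iint\big|G(\tfrac p4+i\tau,\tfrac p4+i\tau')\big|^2(1+\tau^2+\tau'^2)^r\,d\tau\,d\tau'<\infty,\tag{10}$$
*then*
$$\int\big|u(\tfrac p2+i\tau)\big|^2\langle\tau\rangle^{2r'}d\tau<\infty.\tag{11}$$

*Proof.* Let $\lambda$ be the law of $(\log|U|,\log|D|)$, weighted by $|UD|^{p/4}$. Condition (10) says that $\lambda\in H^r(\mathbb R^2)$.

Let $P_j$ be the law of $2^{-j}(\xi,\xi')$. On each of the four components of $\{|x|\ne|y|\}$, the map $(\log|x+y|,\log|x-y|)$ is a diffeomorphism onto $\mathbb R^2$. It carries $|x^2-y^2|^{p/4}P_j$ to a translate of $\frac142^{-jp/2}\lambda$. So for every fixed $\chi\in C_c^\infty(\{|x|\ne|y|\})$,
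$$\|\chi P_j\|_{H^r}\le C_\chi2^{-jp/2}.\tag{12}$$

Choose an even smooth function $\phi_0$ that is nonincreasing in $|x|$, equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put $\phi(x)=\phi_0(x)-\phi_0(2x)$. Write the law $\mu$ of $\xi$ as $\sum_{j\ge0}\mu_j$, where $\mu_0=\phi_0\mu$ and $\mu_j=\phi(2^{-j}x)\mu$ for $j\ge1$. Let $\tilde\mu_j$ be the image of $\mu_j$ under $x\mapsto2^{-j}x$.

In (12) take $\chi(x,y)=\phi(x)\zeta(y)$ with $\zeta(y)=\phi_0(8y)$, and integrate out $y$. The result is $\tilde\mu_j$ times $\mathbb E\zeta(2^{-j}\xi)$, and this factor tends to $1$. Thus, for all large $j$,
$$\|\tilde\mu_j\|_{H^r}\le C2^{-jp/2}.$$
The bound extends to the finitely many other $j$. For these, take $\zeta\ge0$ supported in $|y|>2$ with $\mathbb E\zeta(2^{-j}\xi)>0$, which is possible because $\xi$ is unbounded. Use $\phi_0$ in place of $\phi$ when $j=0$.

Markov's inequality gives $\|\tilde\mu_j\|_{H^{-1}}\le C\mu_j(\mathbb R)\le C2^{-jp}$. Since $-1<r'<r$, log-convexity gives some $\delta>0$ with
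$$\|\tilde\mu_j\|_{H^{r'}}\le C2^{-j(p/2+\delta)}.$$

The law of $U$ is $\sum_j\mu_j*\nu_j$, where $\nu_j=\mu_j+2\sum_{k<j}\mu_k$ has mass at most $2$. Let $w_j$ be the image of $\mu_j*\nu_j$ under $x\mapsto2^{-j}x$. Then $w_j$ is supported in $[-4,4]$, it satisfies $\|w_j\|_{H^{r'}}\le2\|\tilde\mu_j\|_{H^{r'}}$, and
$$u(\tfrac p2+i\tau)=\sum_j2^{j(p/2+i\tau)}\int|x|^{p/2+i\tau}dw_j(x).$$
It now suffices to prove that every finite measure $w$ on $[-4,4]$ satisfies
$$\Big\|\int|x|^{p/2+i\tau}dw(x)\Big\|_{L^2(\langle\tau\rangle^{2r'}d\tau)}\le C\|w\|_{H^{r'}}.\tag{13}$$

Insert $1=\sum_{l\ge-2}\phi(2^lx)$, valid for $0<|x|\le4$. Let $w^{(l)}$ be the image of $w$ under $x\mapsto2^lx$. Because $r'>-1/2$,
$$\|w^{(l)}\|_{H^{r'}}^2=2^{-l}\int|\hat w(\tau)|^2\langle2^{-l}\tau\rangle^{2r'}d\tau\le C\|w\|_{H^{r'}}^2.$$
The $l$th term has norm $2^{-lp/2}$ times the $H^{r'}$ norm of the image of $|x|^{p/2}\phi\,w^{(l)}$ under $\log|x|$. This is at most $C2^{-lp/2}\|w\|_{H^{r'}}$. Summing over $l$ proves (13). ∎

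### 7.3 Excluding heavy tails

**Lemma 14.** *In case (P), all $S_i$ and $T_i$ have moments of every order. In case (H), all $S_i$ do.*

*Proof.* Consider (P). By Lemmas 8 and 10, $\mathbb E|T_1|^s$ continues analytically along the real axis up to the tail index of $S_1$. By Landau's theorem, the tail index of $T_1$ is at least that of $S_1$. Exchanging their roles shows that the two indices have a common value $b$.

Suppose that $b<\infty$. By Lemma 12, the convex function $h(s)=\log\mathbb E|T_1|^s$ has $h(s)+h(b-s)$ constant, so $h$ is affine. Then $|T_1|$ takes only one nonzero value, contradicting $b<\infty$. The second plane is treated in the same way.

Consider (H), and suppose that $b<\infty$. By Lemma 12, $b>p\ge1$. The constancy of $\beta(q)\beta(p-q)$ makes $|\beta|$ a positive constant on the line $\operatorname{Re}q=p/2$. Put $\kappa=b-p/2$. By (2) and Lemma 12, for every $\epsilon>0$,
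$$|G(\tfrac p4+i\tau,\tfrac p4+i\tau')|^2\le C_\epsilon(\langle\tau\rangle\langle\tau'\rangle)^{-\kappa+\epsilon},\qquad|u(\tfrac p2+i\tau)|^2=|\tau|^{p-b+o(1)}.$$
Summing over dyadic ranges of $\max(|\tau|,|\tau'|)$ shows that (10) holds whenever $2r<\min(\kappa-1,2\kappa-2)$. On the other hand, (11) fails whenever $2r'>b-p-1$. Since $b>p$ and $b>1$,
$$-1<b-p-1<\min(\kappa-1,\,2\kappa-2).$$
So we can choose $r>r'>-1/2$ for which (10) holds and (11) fails. This contradicts Lemma 13. ∎

## 8 Symmetrization

Following [1], we pass from a general model $X=AS$ to the symmetric model $\bar X=X-X'=A(S-S')$, where $X'$ is an independent copy of $X$. Theorem 1, whose proof is completed in the next section, then has the following consequence.

**Corollary 15.** *Fix $n\ge4$ and positive numbers $\gamma,M,\Delta,s_m,\epsilon$. Consider ICA models $AS$ in $\mathbb R^n$ such that:*

- *$A$ has unit columns and least singular value at least $s_m$;*
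- *$\mathbb E|S_i|^{1+\gamma}\le M$ for all $i$;*
- *each $S_i$ is at Lévy distance at least $\Delta$ from all Gaussian laws, including point masses.*

*There is $\delta>0$ with the following property. If $X=AS$ and $Y=BT$ are two such models, and $\Gamma\bar X$ and $\Gamma\bar Y$ are within Hausdorff distance $\delta$, then the columns of $A$ and $B$ agree to within $\epsilon$, up to order and signs.*

*Proof.* Suppose not, and take counterexamples with $\delta\to0$. The class is compact under convergence of matrices and weak convergence of components, so a subsequence converges to a pair of models in the class. The moment bound gives uniform integrability, so the support functions converge. The limiting pair therefore has $\Gamma\bar X=\Gamma\bar Y$. By Cramér's theorem, its symmetrized components are neither Gaussian nor constant. By Theorem 1, the limiting matrices agree up to order and signs, a contradiction. ∎

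This argument gives no explicit value of $\delta$.

## 9 Putting things together

*Proof of Theorem 1.* By Lemma 6, we may assume (P) or (H). In case (P), let $\beta_1,\beta_2$ be as in Lemma 8. In case (H), let both equal the function $\beta$ of Lemma 9. In either case
$$\beta_1(q)\beta_2(p-q)=c\qquad(0<\operatorname{Re}q<p).$$
By Lemmas 14, 10 and 11, both functions are holomorphic and have no zeros in $\operatorname{Re}q>0$. So $c/\beta_2(p-q)$ continues $\beta_1$ to an entire function without zeros, which we write as $e^{h(q)}$.

Apply part 3 of Lemma 11 to $\beta_1$ on the right of the line $\operatorname{Re}q=p/2$, and to $\beta_2(p-q)$ on the left. It gives $|\operatorname{Re}h(q)|\le C(1+|q|)^8$ on the whole plane. Hence $h$ is a polynomial, and we may take its coefficients to be real. By part 1 of Lemma 11, its degree is at most two.

In case (H), $h(q)+h(p-q)$ is constant, so the quadratic coefficient vanishes. This contradicts Lemma 9, and so (H) does not occur.

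In case (P), apply part 1 of Lemma 11 to both $S_1$ and $T_1$. By Lemma 8, it shows that $\log\mathbb E|T_1|^x$ and $\log\mathbb E|S_1|^x$ are $O(x\log x)$. Therefore
$$h(x)=\log\mathbb E|S_1+S_2|^x-\log\mathbb E|T_1|^x=O(x\log x),$$
and $h$ is affine. Part 2 of Lemma 3 gives $X\overset d=Y$.

The statement about columns is now the classical identifiability theorem for ICA [4, 6]. ∎

*Proof of Theorem 2.* (a) Let $n=3$ and $p\ge1$. Let $S_1,S_2,S_3$ be independent with density $e^{-|x|}/2$, and put
$$X=(S_1+S_2,\ S_1-S_2,\ S_3).$$
Since $|x|+|y|=\max(|x+y|,|x-y|)$, the first two coordinates of $X$ have joint density $\frac18e^{-\max(|x_1|,|x_2|)}$.

Let $V_1,V_2$ be uniform on $[-1,1]$. Let $R$ and $R'$ be Gamma variables with unit scale and shapes $3$ and $3+p$. Take all these variables independent of each other and of $S_3$. The density of $(RV_1,RV_2)$ is
$$\int_{\max(|x_1|,|x_2|)}^\infty\frac1{4r^2}\cdot\frac{r^2e^{-r}}2\,dr=\frac18e^{-\max(|x_1|,|x_2|)}.$$
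So $X\overset d=(RV_1,RV_2,S_3)$. Weighting the law of $R$ by $r^p$ gives $c^p$ times the law of $R'$, where $c^p=\mathbb ER^p$. Thus, for every $v$,
$$\mathbb E|\langle v,X\rangle|^p=\mathbb E\big[R^p\,|v_1V_1+v_2V_2+v_3S_3/R|^p\big]=c^p\,\mathbb E|v_1V_1+v_2V_2+v_3S_3/R'|^p.$$
Hence $X$ has the same $L_p$-centroid body as
$$Y=c\,(V_1,\ V_2,\ S_3/R'),$$
whose coordinates are independent, symmetric and not Gaussian. The columns for $X$ are $e_1\pm e_2$ and $e_3$, while those for $Y$ are multiples of $e_1,e_2,e_3$. For $n=2$, omit the last coordinate.

If $p$ is even, Gauss–Hermite quadrature provides a symmetric, finitely supported law with the same first $p$ moments as the standard Gaussian. Let the $S_i$ be independent with this law. Then $\Gamma_pS$ is a ball, so every rotation of $S$ has the same body.

(b) Normalize as in Section 4, and suppose that a root $r$ has full support. The closed group generated by $\sigma_r$ and the coordinate reflections is irreducible and contains $-I$. So it is $O(3)$ or the group of the cube or the icosahedron.

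In each of these groups, some element permutes any given orthogonal triple of mirror normals nontrivially, up to signs. For the cube, the triples have the form $\{x,y,z\}$ or $\{x+y,x-y,z\}$, where $x,y,z$ are its axes, and a reflection exchanges the first two members. For the icosahedron, each of the five triples is permuted cyclically by a rotation of order three. Lemma 3 with $k=3$ would then make two sources identically distributed, contrary to the hypothesis.

So no root has full support. The hypothesis also allows at most one Gaussian source. By Lemma 4, the only roots are $\pm e_i$. Hence $B$ is a signed permutation matrix, and Lemma 3 with $k=3$ gives $X\overset d=Y$. ∎
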